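# Load Balancing with Interdependent NFV Middleboxes and Hard Server Capacities in Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Virtualized middleboxes change the rates of the flows they process, depend on one another, and compete for a few spaces on each server. We show how to route many flows and place their middleboxes, with provably small link loads, without overloading any server. We assume that links are two-way, the flows are known in advance, routes may revisit nodes, and each middlebox takes one space on any server. Let $n$ be the number of nodes, $k$ the largest number of middleboxes of a flow, and $W$ a bound on the rate of a flow at every stage of its processing. For arbitrary dependencies, we round any fractional solution so that all server capacities hold exactly and each link carries at most $1+\varepsilon$ times its fractional load plus $O(\varepsilon^{-2}W\log n\log 2k)$. The best fractional solution takes polynomial time to compute for non-ordered, totally-ordered and bounded-width middlebox sets, and an extra factor $2^{O(k)}$ in general. For non-ordered sets and symmetric bandwidths, no bound on the rates is needed: we approximate the maximum link utilization within $\alpha+O(\log k/\log\log k)$, where $\alpha$ is any ratio achievable for routing without middleboxes.

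**Index Terms**—NFV, middlebox, load balancing, approximation algorithm

## I. INTRODUCTION

With network function virtualization (NFV), a middlebox is a virtual machine that any standard server can host. An operator therefore chooses both the route of a flow and the places where it is processed.

Ma, Sandoval, Beltran, Pan and Pissinou [1] identified two features that make this choice difficult. A middlebox may shrink or expand the traffic that passes through it, and some middleboxes must precede others. Their goal was to balance the load of the network. Their algorithms treat one flow at a time, and are heuristic whenever the route is not given or the dependencies form a general partial order.

A small example shows why flows must be treated together. Take a line $v_1,v_2,v_3$ with one middlebox space at $v_1$ and one at $v_2$. Two flows of rates 1 and 10 travel from $v_1$ to $v_3$, and each needs its own compressor with ratio 0.1. If the small flow chooses first, it takes $v_1$, and link $(v_1,v_2)$ carries $10.1$. The opposite assignment gives that link a load of 2.

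The standard way to treat many flows together is to solve a linear program and sample an embedding for each flow. This works for resources that are much larger than a single demand. Server spaces are not such a resource: a link may carry thousands of flows while a server holds a handful of virtual machines. If $N$ flows each sample one of $N$ single-space servers, a constant fraction of them collide. Relocating them one by one can be expensive, because a flow may be forced to travel at an expanded rate.

This paper shows that exact server capacities cost little. We cut the middleboxes of each flow into blocks, and let each block make a detour past several candidate servers. Blocks with a similar traffic rate per middlebox can be routed as a single commodity, even when they belong to unrelated flows. One bipartite matching then places all middleboxes.

Write $\psi(x)=\log x/\log\log x$ for $x\ge16$ and $\psi(x)=2$ otherwise, with logarithms to base 2. Let OPT be the smallest possible maximum link utilization, and $bc_{\min}$ the smallest bandwidth. The following results hold under the assumptions in the abstract, and none of them exceeds any server capacity.

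1. For non-ordered middlebox sets and symmetric bandwidths, any $\alpha$-approximation for routing without middleboxes yields ratio $\alpha+O(\psi(k))$. This gives $O(\psi(n)+\psi(k))$ in general and $O(\psi(k))$ on trees, for arbitrary rates (Theorem 1).
2. For totally-ordered sets and symmetric bandwidths, we obtain maximum utilization $O(\psi(nk))\cdot(\mathrm{OPT}+W/bc_{\min})$ (Theorem 2). Some dependence on $W$ is unavoidable unless P = NP.
3. Our main result covers arbitrary partial orders and asymmetric bandwidths. Any fractional solution can be rounded, link by link, within a factor $1+\varepsilon$ and an additive $O(\varepsilon^{-2}W\log n\log 2k)$ (Theorem 3). The linear program is thus asymptotically exact when flows are small relative to links, however small the servers are.

Section II reviews earlier work, and Section III defines the problem. Section IV develops the detours, and Section V applies them to the three kinds of dependency. Section VI discusses limits, and Section VII concludes.

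## II. RELATED WORKS

Our model of flows, servers and routes is that of [1], which is developed further in [3]. That work minimizes the path cost of one flow and names the maximum link load as an alternative objective. Ma et al. [2] adopt maximum link utilization, prove the multi-flow problem NP-hard on predetermined paths, and give heuristics. We use the objective of [2] with the dependencies and free routes of [1].

Approximation algorithms for service chains mostly rely on randomized rounding [10]. Even, Rost and Schmid [4] obtain near-optimal profit when all capacities, including those of servers, exceed the demands by a logarithmic factor. Rost and Schmid [5] handle more general requests, but exceed both node and link capacities. Bansal et al. [7] approximate the larger of node and link congestion, so their solutions can also overload servers. Charikar et al. [9] optimize fractional flows with in-network processing. These models are in some respects more general than ours, for example in allowing unequal processing demands. Our results differ in needing neither large servers nor server overload.

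With exact capacities, general virtual network embedding is inapproximable [6]. Dutta et al. [8] embed one request in a tree optimally, in time exponential in its size, and prove strong inapproximability for weighted paths. We know of no earlier polylogarithmic congestion guarantee for many service chains in general two-way networks with arbitrary hard server capacities.

Several of our tools are borrowed. Layered graphs for ordered processing appear in [13]. Grouping demands along a tour or spanning tree is classical [14], [15], as is routing each demand class by an integral flow [16]. Finishing with a bipartite matching follows Shmoys and Tardos [17]. Rounding in halving phases while preserving consecutive groups follows [18], [19], and we use Bansal's theorem [12] to add concentration. The new parts are the block decomposition, the detour lemma, and their combination with these tools.

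## III. PROBLEM STATEMENT

The network $G=(V,E)$ is a connected directed graph with $n\ge2$ nodes and no parallel links. It is *two-way*: every link $e$ has a reverse link $\bar e$. We call the pair an *edge*, and for a function $g$ on links we write $\hat g(e)=g(e)+g(\bar e)$. Link $e$ has bandwidth $bc[e]>0$. Bandwidths are *symmetric* if $bc[e]=bc[\bar e]$ for all $e$. Node $v$ has an integer number $sc[v]\ge0$ of spaces.

A flow is a tuple $(src,dst,t,M)$, where $t>0$ is its initial rate and $M$ is a partially ordered set of at most $k$ middleboxes, with $k\ge1$. Middlebox $m$ multiplies the rate by $ratio[m]>0$, takes one space, and serves only its own flow. We assume that the network has at least as many spaces as there are middleboxes.

A *configuration* $C$ of a flow consists of:

- an ordering $m_1,\dots,m_h$ of $M$ that respects the dependencies;
- hosts $v_1,\dots,v_h$, not necessarily distinct;
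- walks $P_0,\dots,P_h$, where $P_i$ leads from $v_i$ to $v_{i+1}$, with $v_0=src$ and $v_{h+1}=dst$.

Walk $P_i$ carries rate $r_i=t\prod_{j\le i}ratio[m_j]$. The *peak* of $C$ is $\max_i r_i$. Let $\ell_C(e)$ be the sum of the rates over all traversals of link $e$, and let $o_C(v)$ be the number of middleboxes hosted at $v$. The problem is to minimize the *congestion* $\sigma$ subject to

$$\sum_{C\text{ of }f}x_C=1\quad\text{for every flow }f,\tag{1}$$

$$\sum_C x_C\,o_C(v)\le sc[v]\quad\text{for every node }v,\tag{2}$$

$$L(e):=\sum_C x_C\,\ell_C(e)\le\sigma\,bc[e]\quad\text{for every link }e.\tag{3}$$

A *solution* has $x_C\in\{0,1\}$, and a *fractional solution* has $x_C\ge0$. Both satisfy (2) exactly. OPT is the least congestion of a solution.

A non-ordered set can always be replaced by a chain. Keep the walks and hosts of a configuration, and apply the middleboxes in increasing order of ratio. This minimizes every $r_i$ simultaneously, which is the idea behind the least-first-greatest-last rule of [1]. We make this replacement throughout.

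To compute a fractional solution, call $U\subseteq M$ *closed* if it contains the predecessors of all its members. Build one copy of $G$ for each closed $U$, in which links carry rate $t\prod_{m\in U}ratio[m]$. Join $(v,U)$ to $(v,U\cup\{m\})$ by an arc that uses one space at $v$, whenever $m\notin U$ and both sets are closed. Configurations are exactly the walks from $(src,\emptyset)$ to $(dst,M)$.

The relaxation is therefore a linear program with one unit network flow per traffic flow, and path decomposition lists its configurations. Its size is polynomial in the input and the number of closed sets. That number is at most $(k+1)^d$ for an order of width $d$, and always at most $2^k$.

**Lemma 1.** *A fractional solution can be changed in polynomial time, without increasing any $L(e)$, so that at most $n^2$ flows are split, and these use at most $2n^2$ configurations.*

*Proof.* Restrict to the listed configurations, and take a vertex of the polytope given by (1), (2), nonnegativity and the current loads as upper bounds. There are $|E|+n\le n^2$ load and space constraints. So the number of positive variables exceeds the number of flows by at most $n^2$. Every split flow has at least two positive variables, and both bounds follow. ∎

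To *sparsify* is to apply Lemma 1, fix the unsplit flows permanently, and deduct their spaces from $sc$.

## IV. MIDDLEBOX PLACEMENT WITH DETOURS

### A. Blocks

A *block* $B=(p,q]$ is a run $m_{p+1},\dots,m_q$ of middleboxes of one flow. Its *size* is $|B|=q-p$, its *boundary rate* is $w_B=\max(r_p,r_q)$, and its *peak* is $\max(r_p,\dots,r_q)$.

Given positive rates $r_0,\dots,r_h$ and $0<\varepsilon\le1$, we form blocks as follows.

1. Fix an index $z$ with minimum $r_z$, and set $p=0$.
2. While $p<z$, let $q$ be the first index in $(p,z]$ with $r_q<r_p/(1+\varepsilon)$, or $z$ if there is none. Output the *head block* $(p,q]$ and set $p=q$.
3. Form the *tail blocks* in the same way, working backward from $h$ to $z$.

**Lemma 2.** *Every head block $B=(p,q]$ has $w_B=r_p$, and $r_i\ge w_B/(1+\varepsilon)$ for all $i<q$. From one head block to the next, the boundary rate falls by a factor greater than $1+\varepsilon$. The mirror statements hold for tail blocks.*

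*Proof.* Either $r_q<r_p/(1+\varepsilon)$ or $q=z$, so $r_q\le r_p$. The first case holds for every head block but the last, which gives the decrease. For $p\le i<q$, the lower bound on $r_i$ follows from the choice of $q$. For $i<p$, it follows from the same fact for an earlier block, whose boundary rate is larger. ∎

### B. From Detours to a Placement

A *draft* chooses one configuration per flow and divides its middleboxes into blocks. Each block is applied entirely during one visit to one node, called its *site*. A draft may violate (2).

A *detour* for a block $B$ is a closed walk at its site, made of three consecutive parts: the *approach*, the *sweep* and the *return*. Any part may have length zero. Each link traversal in the approach or return is *charged* $w_B$, and each one in the sweep is charged the peak of $B$. A *share* for $B$ is a nonnegative function $z_B$ on the nodes of its sweep with total $|B|$.

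**Lemma 3.** *Suppose every block of a draft has a detour and a share, and $\sum_B z_B(v)\le sc[v]$ for all $v$. Then we can find in polynomial time a solution whose load on each link is at most its draft load plus its total charge.*

*Proof.* The shares form a fractional transportation plan from blocks to nodes, with integer supplies and capacities. Hence there is an integral plan with support contained in that of the shares.

Insert the detours into the walks of the draft, in block order. When the sweep of $B$ first reaches a node, apply there as many of the next middleboxes of $B$ as the integral plan prescribes. The order of the middleboxes is unchanged, and (2) holds. The rate is $r_p$ on the approach, $r_q$ on the return, and at most the peak on the sweep. ∎

### C. Constructing the Detours

Suppose a splittable flow moves middleboxes from their sites to available spaces. The next lemma turns it into detours. The additive error does not depend on the number of blocks or on their sizes.

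We need an ordering of the nodes of a connected two-way graph. Walk around a spanning tree, and number the nodes $u_1,u_2,\dots$ by first visit. We call this order the *line*, and call the part of the walk between the first visits to $u_g$ and $u_{g+1}$ a *gap*. Gaps can be crossed in either direction. All gaps together use each edge at most twice.

**Lemma 4 (detour lemma).** *Let $\Gamma$ be a connected two-way subgraph. Consider blocks with sites in $\Gamma$, peaks at most $W$, and $w_B\le\rho|B|$. Give each block a supply of $|B|$ at its site, and let $\Phi$ be a flow in $\Gamma$ that ships these supplies to demands $y(v)\ge0$ of the same total. Then we can find in polynomial time detours in $\Gamma$ and shares with $\sum_Bz_B=y$, such that the total charge on each edge $e$ of $\Gamma$ is at most*

$$6\rho\,\hat\Phi(e)+74W.$$

*Proof.* Since $w_B\le W$, we may assume $\rho\le W$. Put $T=W/\rho\ge1$ and $A=\sum_B|B|$. All counts on an edge include both directions.

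*Parcels.* Lay the blocks on the axis $[0,A)$ as consecutive half-open intervals of lengths $|B|$, in the line order of their sites. Let $S(\xi)$ be the site of the block covering $\xi$. Lay out the demands in the same way, and let $D(\xi)$ be the node whose demand covers $\xi$.

An interval *spans* a gap under $S$ if its image has nodes on both sides of the gap, and likewise for $D$. Both maps are monotone. So under either map, disjoint intervals span disjoint sets of gaps.

Cut $[0,A)$ into half-open *parcels* $I_1,I_2,\dots$ of length $T$, the last possibly shorter. There are at most $A$ parcels. Let $\xi_i$ be the left end of $I_i$.

*Routing the parcels.* Add to $\Phi$ three flows along the line:

- from $S(\xi_i)$ to $S(\xi)$, integrated over the points $\xi$ of each full parcel $I_i$;
- from $D(\xi)$ to $D(\xi_i)$, integrated over the same points;
- from $D(\xi)$ to $S(\xi)$, integrated over the points of the short parcel.

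Each of the three puts at most $T$ on a gap. The sum has supply $T$ at $S(\xi_i)$ and demand $T$ at $D(\xi_i)$ for every full parcel, and is otherwise conserved. After division by $T$, it has integer supplies and demands, and puts at most $\hat\Phi(e)/T+6$ on edge $e$.

Cancel opposite flows, round the link values up, and apply flow integrality. This gives a permutation $\pi$ of the full parcels and paths $Q_i$ from $S(\xi_i)$ to $D(\xi_{\pi(i)})$, which together use $e$ at most $\hat\Phi(e)/T+7$ times. For the short parcel, set $\pi(i)=i$ and let $Q_i$ be any simple path in $\Gamma$ from $S(\xi_i)$ to $D(\xi_i)$.

Extend $Q_i$ to a walk $R_i$ as follows. Start at the last node of $S(I_i)$ and go backward along the line to $S(\xi_i)$. Follow $Q_i$, and then go forward along the line to the last node of $D(I_{\pi(i)})$. The initial parts cross each gap at most once in total, and so do the final parts. Thus the walks $R_i$ together use $e$ at most

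$$\hat\Phi(e)/T+12\tag{4}$$

times.

*Shares.* Send $\xi\in I_i$ to the node $\gamma(\xi)=D(\xi-\xi_i+\xi_{\pi(i)})$. Let $z_B(v)$ be the length of the part of $B$ that is sent to $v$. The translation only permutes parcels, so $\sum_Bz_B=y$.

*Detours.* Call a block *inner* if it lies in a single parcel $I_i$. Its site is on the initial part of $R_i$, and $\gamma(B)$ is on the final part. Its approach follows $R_i$ from the site to the first node of $\gamma(B)$. Its sweep continues to the last node of $\gamma(B)$, and its return retraces both.

The boundary rates of the inner blocks of $I_i$ sum to at most $\rho T=W$. Their approaches and returns therefore charge at most $2W$ to each step of $R_i$. The translated intervals of all inner blocks are disjoint, so their sweeps cross each gap at most once in total. These sweeps charge at most $2W$ to each edge.

For any other block, the whole detour is a sweep. For each parcel $I_i$ that it meets, it follows $R_i$ from its site to the end and comes back. This visits all of $\gamma(B)$. A parcel meets at most two such blocks, so they charge at most $4W$ to each step of $R_i$.

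By (4), the total charge on $e$ is at most $6W(\hat\Phi(e)/T+12)+2W=6\rho\hat\Phi(e)+74W$. ∎

## V. JOINT ROUTING AND PLACEMENT

The first two algorithms use the same draft. Every flow has a fixed chain, which we cut into blocks with $\varepsilon=1$. Head blocks are sited at $src$ and tail blocks at $dst$. Between them, the flow follows a simple *middle path* at its minimum rate $r_z$. Choosing the middle paths is a routing problem without middleboxes. The flows needed by Lemma 4 come from the relaxation.

**Lemma 5.** *Take a fractional solution for these chains, and let $y_B(v)$ be the expected number of middleboxes of $B$ that it hosts at $v$. There are flows $\Phi_B$, shipping $|B|$ units from the site of $B$ to $y_B$, such that*

$$\sum_B\frac{w_B}{|B|}\,\hat\Phi_B(e)\le4\hat L(e).\tag{5}$$

*Each $\Phi_B$ is a combination of walks that start at the site. These walks use only edges that the fractional solution traverses at a rate of at least $w_B/2$.*

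*Proof.* Fix a configuration. For each $m_i$ in a head block, send one unit along $P_0,\dots,P_{i-1}$. For each $m_i$ in a tail block, send one unit backward along $P_h,\dots,P_i$. By Lemma 2, each walk $P_j$ used for $B$ has $r_j\ge w_B/2$.

Consider one link traversal in $P_j$. Only head blocks use it if $j<z$, only tail blocks if $j>z$, and none if $j=z$. Each block that uses it sends at most $|B|$ units and has $w_B\le2r_j$. These boundary rates fall by factors greater than 2, so they sum to at most $4r_j$. Summing over traversals, with weights $x_C$, gives (5). ∎

### A. Non-Ordered Middlebox Sets

After sorting, the rates of a non-ordered set first fall and then rise. The peak of every block therefore equals its boundary rate. This lets us confine each block to links that are wide enough for it.

**Theorem 1.** *Suppose bandwidths are symmetric, and every middlebox set is non-ordered or is a chain whose rates first weakly fall and then weakly rise. Given an $\alpha$-approximation for minimum-congestion unsplittable routing in $G$ without middleboxes, we can compute in polynomial time a solution with congestion at most $(\alpha+O(\psi(k)))\,\mathrm{OPT}$.*

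*Proof.* Shortcut the walks of an optimal solution to simple paths, and lower their rates to $r_z$. This routes the middle paths with congestion at most OPT. The given algorithm therefore routes them with congestion at most $\alpha\,\mathrm{OPT}$.

Next we strengthen the relaxation. Let $\theta$ range over zero and the polynomially many values $r_i/bc[e]$. For each $\theta$, forbid every traversal of a link $e$ at a rate above $\theta\,bc[e]$, and let $\sigma_\theta$ be the optimal fractional congestion. Keep the solution that minimizes $\sigma=\max(\theta,\sigma_\theta)$. Then $\sigma\le\mathrm{OPT}$ and $\hat L(e)\le2\sigma\,bc[e]$. Moreover, every traversal of $e$ has rate at most $\sigma\,bc[e]$.

For an integer $g$, let $G_g$ consist of all nodes and the edges with $\sigma\,bc[e]\ge2^{g-2}$. Fix an integer $\lambda\ge2$. Classify each block by three things:

- the integer $g$ with $2^{g-1}<w_B\le2^g$;
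- the integer $b$ with $\lambda^b\le|B|<\lambda^{b+1}$;
- the component $\Gamma$ of $G_g$ that contains its site.

By Lemma 5, $\Phi_B$ stays in $\Gamma$. Apply Lemma 4 to each class, with $W=2^g$, $\rho=2^g/\lambda^b$, and the sums of its $y_B$ and $\Phi_B$. The demands of all classes sum to at most $sc$, so Lemma 3 gives a solution.

Every block of a class satisfies $\rho\le2\lambda w_B/|B|$. By (5), the terms $6\rho\hat\Phi(e)$ therefore sum to at most $48\lambda\hat L(e)\le96\lambda\sigma\,bc[e]$.

Edge $e$ lies in $G_g$ only if $2^g\le4\sigma\,bc[e]$, and these powers of two sum to at most $8\sigma\,bc[e]$. For each $g$, it is charged by at most $1+\log_\lambda k$ classes. Its total charge is thus at most

$$\big(96\lambda+592(1+\log_\lambda k)\big)\,\sigma\,bc[e].$$

Taking $\lambda=2+\lceil\sqrt{\log k}\,\rceil$ proves the theorem. ∎

On a tree, $\alpha=1$. In any network we can take $\alpha=O(\psi(n))$, by randomized rounding [10]. To see this directly, sample one configuration per flow from the strengthened relaxation, and shortcut it to a middle path. Each contribution to a link $e$, and the expected total, are at most $\sigma\,bc[e]$. The Chernoff bound and a union bound over links then give congestion $O(\psi(n))\sigma$.

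Routing without middleboxes is the special case $M=\emptyset$. So for bounded $k$, the two problems have the same approximability up to an additive constant.

### B. Totally-Ordered Middlebox Sets

In a general chain, the peak of a block can far exceed its boundary rate. Every class may now cost $74W$, so we need few classes. We group blocks only by their *density* $w_B/|B|$, mixing all sizes and rates.

**Theorem 2.** *Suppose bandwidths are symmetric, every middlebox set is totally ordered, and all rates $r_i$ are at most $W$. We can compute in expected polynomial time a solution with congestion $O(\psi(nk))\cdot(\mathrm{OPT}+W/bc_{\min})$.*

*Proof.* Solve the relaxation, with congestion $\sigma\le\mathrm{OPT}$, and sparsify. The fixed flows put at most $\sigma\,bc[e]$ on link $e$. The remaining flows have at most $n^2k$ middleboxes.

Sample their middle paths as above. Each flow contributes at most $W$ to link $e$, and the expected total is at most $\sigma\,bc[e]$. With probability at least $1/2$, every link $e$ receives $O(\psi(n))(\sigma\,bc[e]+W)$. We repeat until this happens.

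Let $\lambda=2+\lceil\sqrt{\log(nk)}\,\rceil$, $J=\lceil\log_\lambda(n^2k)\rceil$ and $\rho_c=W\lambda^{-c}$. Put each block in the largest class $c\in\{0,\dots,J\}$ with $w_B/|B|\le\rho_c$. Apply Lemma 4 to each class, with $\Gamma=G$, $\rho=\rho_c$ and demand $\sum y_B$.

For $c<J$, use the flow $\sum\Phi_B$. Here $\rho_c<\lambda w_B/|B|$. By (5), the terms $6\rho_c\hat\Phi(e)$ of these classes sum to at most $48\lambda\sigma\,bc[e]$.

For $c=J$, ship the supplies along a spanning tree instead. Then $\hat\Phi(e)\le n^2k$, so $6\rho_J\hat\Phi(e)\le6W$.

The total charge on $e$ is at most $48\lambda\sigma\,bc[e]+6W+74(J+1)W$. Both $\lambda$ and $J$ are $O(\psi(nk))$, and Lemma 3 completes the proof. ∎

### C. Partially-Ordered Middlebox Sets

Two difficulties remain. A fractional solution may use several orders for one flow, so that its blocks are not fixed. Also, siting blocks at the endpoints of a flow loses a constant factor in load.

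We resolve both by choosing a draft that follows the fractional solution closely. Its link loads will be concentrated, and its blocks will be almost correctly distributed along the line. The detours then correct only a small imbalance. We use the following result.

**Bansal's theorem** ([12, Theorem 1.2], with $\delta=1/4$). Let $x\in[0,1]^N$, and call a coordinate *alive* while it lies strictly between 0 and 1. Consider an iterated rounding procedure that changes only alive coordinates. At each step it specifies linear forms that the step must preserve, at most three quarters as many as there are alive coordinates. Then a randomized polynomial-time algorithm carries out the procedure and returns $X\in\{0,1\}^N$ with $\mathbb E X=x$. Moreover, for all $c\in[0,H]^N$ and $\tau>0$,

$$\Pr[\,c\cdot X\ge c\cdot x+\tau\,]\le\exp\!\Big(-\frac{\tau^2}{160\,(H\,c\cdot x+H\tau/3)}\Big).\tag{6}$$

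The forms may be chosen adaptively, since the analysis in [12] conditions each step on all earlier ones.

**Theorem 3.** *Let the dependency orders and bandwidths be arbitrary, and let $0<\varepsilon\le1$. Given a fractional solution with loads $L$ whose configurations have peak at most $W$, we can compute in expected polynomial time a solution in which every link $e$ has load at most*

$$(1+\varepsilon)L(e)+O\big(\varepsilon^{-1}(\varepsilon^{-1}+\log k)\,W\log n\big).$$

*Proof.* We proceed in three steps.

**Step 1: Gather each block at one node.** Sparsify, leaving at most $n^2$ flows. Form the blocks of each remaining configuration with parameter $\varepsilon$, using the raised rates $r'_i=\max(r_i,W/n^2)$. Let $w'_B\ge w_B$ be the boundary rate computed from $r'$.

A block has *level* $a$ if $W4^{-a-1}<w'_B\le W4^{-a}$, and *class* $(a,b)$ if also $2^b\le|B|<2^{b+1}$. Thus $0\le a\le\log n$ and $0\le b\le\log k$. By Lemma 2 and the inequality $\log(1+\varepsilon)\ge\varepsilon$, a configuration has at most $2(1+2/\varepsilon)\le6/\varepsilon$ blocks of each level.

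Draw $\eta$ uniformly from $[0,1)$. Keep the route, and apply each block $B$ entirely at the point where its $(1+\lfloor\eta|B|\rfloor)$-th middlebox was applied. Each of the $|B|$ candidate points is chosen with probability $1/|B|$ and then receives $|B|$ middleboxes. So the expected occupancy of every node is unchanged.

The sites divide the route into $O(\varepsilon^{-1}\log n)$ stretches of constant rate. Shortcut each stretch to a simple path, and call the resulting configuration $C'$.

An original walk $P_i$ keeps its rate unless it lies strictly inside a block $B$. In that case Lemma 2 bounds its new rate by

$$w'_B\le(1+\varepsilon)r'_i\le(1+\varepsilon)(r_i+W/n^2).$$

After shortcutting, each stretch retains at most one of its original traversals of a link. Hence

$$\ell_{C'}(e)\le(1+\varepsilon)\,\ell_C(e)+O(\varepsilon^{-1}\log n)\,W/n^2.\tag{7}$$

Each stretch precedes a head block, follows a tail block, or is the middle stretch. The geometric decrease in Lemma 2 therefore also gives

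$$\ell_{C'}(e)\le2W\frac{1+\varepsilon}{\varepsilon}+W\le\frac{5W}{\varepsilon}=:H.\tag{8}$$

As $\eta$ varies, there are at most $k$ different outcomes $C'$. Replace $C$ by these outcomes, weighted by their probabilities. By (7), we obtain a fractional solution whose loads, including those of the fixed flows, satisfy

$$L'(e)\le(1+\varepsilon)L(e)+O(\varepsilon^{-1}W\log n).$$

Sparsify again. Let $x$ be the vector of the remaining variables, of which there are at most $2n^2$.

**Step 2: Choose a draft.** Fix a line for $G$, and put $s_a=\lceil96\cdot2^a/\varepsilon\rceil$. We round $x$ in phases. A phase that starts with $N$ alive variables ends as soon as at most $N/2$ are alive. There are at most $P=1+\log(2n^2)$ phases.

At the start of a phase, list for each class $(a,b)$ its blocks in the alive configurations, in the line order of their sites. Cut this list into consecutive groups of $s_a$ blocks, leaving a shorter remainder. Throughout the phase, preserve:

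- the left side of (1), for each flow that still has an alive variable;
- the form $\sum_B|B|\,x_{C(B)}$ for each group, where $C(B)$ is the configuration containing $B$.

A flow with an alive variable has at least two. So the first kind of form numbers at most half of the alive variables. The number of groups is at most

$$\sum_{a\ge0}\frac{6N/\varepsilon}{96\cdot2^a/\varepsilon}=\frac N8,$$

which is at most a quarter of the alive variables during the phase. Bansal's theorem applies. Its output $X$ chooses one configuration per flow, and this is our draft.

Fix a link, and let $\mu$ be its load under $x$. Apply (6) and (8) with $\tau=\varepsilon\mu+720H\varepsilon^{-1}\ln n$. Since $\mu\le\tau/\varepsilon$, the probability in (6) is at most $\exp(-\varepsilon\tau/(240H))\le n^{-3}$. So with probability at least $1/2$, the draft and the fixed flows together put at most

$$(1+\varepsilon)L'(e)+O(\varepsilon^{-2}W\log n)\tag{9}$$

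on every link $e$. We repeat Step 2 until this holds.

Now fix a class $(a,b)$ and a prefix of the line. Consider the sum of $|B|\,x_{C(B)}$ over the blocks of this class sited in the prefix. In one phase, the listed blocks in the prefix consist of whole groups and fewer than $s_a$ further blocks. The whole groups are preserved, and unlisted blocks belong to variables that no longer change. Each further block changes the sum by at most $2^{b+1}$. Over all phases, the sum therefore changes by at most

$$\Delta_{ab}=P\,s_a\,2^{b+1}.\tag{10}$$

**Step 3: Restore the server capacities.** Let $y_{ab}(v)$ and $o_{ab}(v)$ be the numbers of middleboxes in blocks of class $(a,b)$ sited at $v$, under the initial $x$ and under $X$ respectively. Then $\sum_{a,b}y_{ab}(v)\le sc[v]$. By (10), the prefix sums of $y_{ab}$ and $o_{ab}$, including their totals, differ by at most $\Delta_{ab}$.

The totals over all classes agree, since both count all middleboxes of the remaining flows. We can therefore relabel demand, without moving it between nodes, until $y_{ab}$ and $o_{ab}$ have the same total in every class. We take demand only from classes with too much and give it only to classes with too little. Class $(a,b)$ gains or loses at most $\Delta_{ab}$, so its prefix sums now differ by at most $2\Delta_{ab}$. The total demand at each node is unchanged.

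Ship $o_{ab}$ to $y_{ab}$ along the line. The net amount crossing a gap is a difference of prefix sums, so this flow has $\hat\Phi(e)\le4\Delta_{ab}$. Apply Lemma 4 to the class, with $\Gamma=G$ and $\rho=W4^{-a}2^{-b}$. The charge on an edge is at most

$$24\rho\Delta_{ab}+74W=\big(48\,P\,s_a4^{-a}+74\big)W.$$

We have $\sum_as_a4^{-a}=O(1/\varepsilon)$. Summing over the at most $1+\log n$ levels and the at most $1+\log k$ values of $b$ gives a total charge of $O(\varepsilon^{-1}W\log n\log2k)$.

Lemma 3 now yields a solution. By (9), its load on $e$ is at most

$$(1+\varepsilon)^2L(e)+O\big(\varepsilon^{-2}W\log n+\varepsilon^{-1}W\log n\log2k\big).$$

Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

Let $\mathrm{OPT}_W$ be the least congestion of a solution whose peaks are at most $W$. It equals OPT when $W$ bounds the peaks of some optimal solution.

**Corollary 1.** *For any $W$ and $0<\varepsilon\le1$, we can find a solution with congestion at most*

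$$(1+\varepsilon)\,\mathrm{OPT}_W+O(\varepsilon^{-2}\log n\log2k)\,\frac{W}{bc_{\min}}.$$

*The expected time is polynomial in the input size, $1/\varepsilon$ and the number of closed sets, where non-ordered sets count as chains. In particular, there is an absolute constant $c>0$ with the following property. If $\mathrm{OPT}_W\le1-2\varepsilon$ and $W\le c\,\varepsilon^3bc_{\min}/(\log n\log2k)$, then the solution respects every server capacity and every link bandwidth.*

*Proof.* Delete from the relaxation all copies of $G$ whose rate exceeds $W$, solve it, and apply Theorem 3. For the last claim, choose $c$ so that the additive term is at most $\varepsilon$, and note that $(1+\varepsilon)(1-2\varepsilon)+\varepsilon\le1$. ∎

## VI. LIMITS OF THE RESULTS

*The routing ratio.* Andrews and Zhang [11] showed that undirected congestion minimization has no constant-factor approximation unless NP has zero-error randomized quasi-polynomial algorithms. Counting the two directions of an edge separately changes congestion by at most a factor of 2. Under the same assumption, the ratio in Theorem 1 cannot be made constant in general networks.

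*The peak rate.* The 3-Partition reduction of Dutta et al. [8] carries over to our model. Take $3q$ integers that sum to $qs$, each strictly between $s/4$ and $s/2$. Build a tree whose root has $q$ children, each with $s$ single-space leaves. Links at the root have bandwidth 3, and links at the leaves have bandwidth $W\ge3$.

One flow starts and ends at the root. Its chain has a run for each integer, of that length. Its rate is $W$ inside a run and 1 elsewhere. A 3-partition gives congestion at most 1. If there is none, some run crosses the root, and the congestion is at least $W/3$. Thus some dependence on $W$ is necessary in Theorems 2 and 3, unless P = NP.

*Interchangeable servers.* Theorem 3 fails if middleboxes may be restricted to chosen servers. Join a root to two hubs. Take an even number $N$ of single-space servers, and attach the even-numbered ones to one hub and the odd-numbered ones to the other. Flow $i$ starts and ends at the root, and its only middlebox has ratio 1 and must use server $i$ or $i+1$ modulo $N$. Even flows have rate 1, and odd flows have rate $1/N$.

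Splitting every flow equally puts $(N+1)/4$ on each link at the root. But there are only two feasible placements, and each sends all $N/2$ even flows to the same hub.

## VII. CONCLUSIONS

In two-way networks with interchangeable unit-size middlebox spaces, hard server capacities do not prevent good load balancing. For non-ordered sets and symmetric bandwidths, middleboxes add only $O(\log k/\log\log k)$ to the approximation ratio of ordinary routing. For arbitrary dependencies, any fractional link loads can be attained up to a factor $1+\varepsilon$ and, for fixed $\varepsilon$, a polylogarithmic number of peak flow rates.

Our guarantees concern link loads when all flows are known. They do not bound delay or the path cost of an individual flow, and we have not optimized the constants. For partial orders of unbounded width, our method for solving the relaxation remains exponential in $k$. We leave open whether the factors depending on $k$ in Theorems 1 and 3 can be removed.
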